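\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Sh}{\operatorname{Sh}}

\title{Kullback-Leibler divergence from continuous summaries of a distribution, and its best upper-bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A distribution on $n$ cells is summarized by $k$ real parameters that depend continuously on it, and a background distribution is rebuilt from them. This work determines the best upper-bound that such a scheme can guarantee for the Kullback--Leibler (KL) divergence of the distribution from its background. If $n/k$ tends to an irrational number $\alpha>1$, then for all large $k$ the best bound is exactly $\log(q/t)$, where $q/t$ is the largest ratio of a prime power $q$ to a positive integer $t$ such that $(q-1)/t<\alpha$. In this regime, merging cells into bins is optimal if and only if $\lceil\alpha\rceil$ is a prime power. For every $n$ and every prescribed bound, the number of parameters needed is determined up to $3\sqrt n+10$. The same ratio gives the best bounds for the Jensen--Shannon, Hellinger, Jaccard and R\'enyi measures.
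\end{abstract}

\section{Introduction}

The Kullback--Leibler divergence \cite{kl}, or entropic divergence, $KL(P||Q)=\sum_iP_i\log(P_i/Q_i)$, measures what is lost when a distribution $P$ is replaced by a background distribution $Q$. Its values have no natural scale, because they can be arbitrarily large. One remedy is to change the measure, as the Jensen--Shannon divergence does \cite{lin}. Bonnici \cite{bonnici} keeps the measure and restricts it to quantum distributions, whose probabilities are positive multiples of a quantum $1/M$. He finds the background that maximizes the divergence and normalizes by that maximum. This bound grows like $\log M$. Moreover, on $n$ cells no fixed background guarantees less than $\log n$. A bound that survives the growth of $M$ and $n$ needs a background fitted to $P$. The basic question is then how good a bound can be bought with $k$ fitted parameters.

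For exponential families, the study of the maximal divergence was started by Ay \cite{ay}. Merging the cells into $k+1$ bins gives the bound $\log\lceil n/(k+1)\rceil$. Rauh \cite{rauh} conjectured that no $k$-dimensional exponential family does better, and he proved it when $k+1$ divides $n$ and when $n\le2(k+1)$. An exponential family is fitted through $k$ linear statistics of $P$. Many summaries are not linear, for example entropies or the code of an autoencoder. The standard way to cover all of them is to ask only for continuity, as in the nonlinear widths of DeVore, Howard and Micchelli \cite{dhm}.
\\

The present work solves the problem for arbitrary continuous summaries. The answer is a staircase function of $n/k$ whose steps are placed by the prime powers (Theorem \ref{thm:main}). For example, with $19200$ cells and $3800$ parameters the best bound is exactly $\log(11/2)$, while binning gives $\log6$.

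The lower-bound is a short consequence of the topological Tverberg theorem \cite{bss,ozaydin,volovikov}. The main work is the matching construction. Its closest predecessors are the counterexamples to the topological Tverberg conjecture \cite{ozaydin,mw,bfz,aks}. They prevent $r$ distributions with disjoint supports from having the same image, for one $r$ that is not a prime power. A sharp bound on the divergence requires two further things. All multiplicities must be treated together, and the probabilities must be controlled as well as the supports. The main new tool, Proposition \ref{prop:transport}, passes from supports to probabilities at the cost of two parameters.

\section{Continuous summaries of distributions}

Let $\Delta$ be the set of probability distributions on the cells $1,\dots,n$. Distances are taken in the maximum norm $|\cdot|$, and inequalities between vectors hold cell by cell. A \emph{fiber} of a map is a non-empty preimage of a point. A set is \emph{within $\varepsilon$} of another if each of its points is.

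\begin{definition}[Best upper-bound]
A \emph{summary} with $k$ parameters is a continuous map $f:\Delta\to\R^k$. A \emph{reconstruction} is any map $B:\R^k\to\Delta$. The best upper-bound is
\[
\U(n,k)=\inf_{f,B}\ \sup_{P\in\Delta}KL\big(P\,||\,B(f(P))\big).
\]
\end{definition}

\begin{remark}
Without continuity, a single real number could encode $P$ exactly. Binning records the masses of $k+1$ bins of nearly equal size and spreads each mass uniformly over its bin. Hence $\U(n,k)\le\log\lceil n/(k+1)\rceil$.
\end{remark}

\begin{definition}[Prime power staircase]
Given $\alpha>1$, a pair $(q,t)$ is \emph{admissible} if $q\ge2$ is a prime power, $t$ is a positive integer and $(q-1)/t<\alpha$. The supremum of $q/t$ over the admissible pairs is denoted by $w(\alpha)$.
\end{definition}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] If $n>k+1$, then $\U(n,k)\ge\log w\big(n/(k+1)\big)$.
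\item[(ii)] If $d$ is an integer with $1\le d<n$ and $k\ge d+3\sqrt d+7$, then $\U(n,k)\le\log w(n/d)$. More precisely, for every $W>w(n/d)$ there are a summary $f$ with $k$ parameters and a reconstruction $B$ such that $P\le W\,B(f(P))$ for all $P\in\Delta$.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections \ref{sec:lower} and \ref{sec:upper}. The rest of this section shows how they meet.

\begin{proposition}\label{prop:w}
Let $\alpha>1$ and $r=\lceil\alpha\rceil$. Then $\max(2,\alpha)\le w(\alpha)\le r$. If $r$ is a prime power, then $w(\alpha)=r$. Otherwise $w(\alpha)\le(r+\alpha)/2$. If $\alpha$ is irrational, the supremum is attained and $w$ is constant near $\alpha$.
\end{proposition}

\begin{proof}
The pair $(2,1)$ is admissible. So are the pairs $(q,\lceil q/\alpha\rceil)$, whose ratios tend to $\alpha$. Every admissible pair has $q\le tr$ and $q/t<\alpha+1/t$. If $r$ is a prime power, $(r,1)$ is admissible. Otherwise $q\ne tr$, so $q/t\le\min(r-1/t,\alpha+1/t)\le(r+\alpha)/2$.

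For irrational $\alpha$, the numbers $q/\alpha$ with $q$ prime are equidistributed modulo $1$ \cite{vinogradov}. Hence some admissible pair has $q/t>\alpha$. Near $\alpha$, only pairs with bounded $t$ can compete with it. There are finitely many of them, and their thresholds $(q-1)/t$ are rational.
\end{proof}

The first range in which $w(\alpha)<\lceil\alpha\rceil$ is $5<\alpha<6$. Table \ref{tab:w} reports its initial steps.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c}
\hline
$\alpha$ & $(5,\,16/3]$ & $(16/3,\,11/2]$ & $(11/2,\,28/5]$ & $(28/5,\,40/7]$\\
\hline
$w(\alpha)$ & $11/2$ & $17/3$ & $23/4$ & $29/5$\\
\hline
\end{tabular}
\caption{The staircase just above five cells per parameter.}
\label{tab:w}
\end{table}

\begin{corollary}\label{cor:exact}
\begin{enumerate}
\item[(i)] If $k\to\infty$ and $n/k$ tends to an irrational $\alpha>1$, then $\U(n,k)=\log w(\alpha)$ for all large $k$.
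\item[(ii)] For every $n$ and every $W\ge1$, the least $k$ with $\U(n,k)\le\log W$ lies between $\kappa n-1$ and $\kappa n+3\sqrt n+9$, where
\[
\kappa=\sup_{q\text{ prime power}}\frac{\lceil q/W\rceil-1}{q-1}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take the largest $d$ allowed by Theorem \ref{thm:main}. Both $n/(k+1)$ and $n/d$ tend to $\alpha$, near which $w$ is constant.

For (ii), note that $0<\kappa\le1$. If $k+1<\kappa n$, some pair $(q,\lceil q/W\rceil-1)$ is admissible for $n/(k+1)$, and its ratio exceeds $W$. Conversely, let $d=\lceil\kappa n\rceil$. If $d=n$, record $P$ itself. Otherwise every pair admissible for $n/d$ has $t>(q-1)\kappa\ge\lceil q/W\rceil-1$. Thus $w(n/d)\le W$, and Theorem \ref{thm:main}(ii) applies.
\end{proof}

The example of the Introduction is obtained with $d=3600$.

\section{Lower-bound of the entropic divergence}\label{sec:lower}

The topological Tverberg theorem \cite{bss,ozaydin,volovikov} states the following. If $q$ is a prime power, every continuous map to $\R^k$ from a simplex with more than $(q-1)(k+1)$ vertices takes the same value at $q$ points with pairwise disjoint supports. It is applied here after replicating the cells, a device used by Frick and Sober\'on \cite{fs}.

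\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $(q,t)$ be admissible for $n/(k+1)$, that is, $tn>(q-1)(k+1)$. Split each cell into $t$ copies, and compose $f$ with the map that adds up the copies. The theorem gives $P^1,\dots,P^q\in\Delta$ with the same summary, such that each cell lies in at most $t$ of their supports. Their common background $Q$ satisfies $\sum_jQ(\supp P^j)\le t$. Hence, for some $j$,
\begin{equation}\label{eq:lower}
Q(\supp P^j)\le t/q.
\end{equation}
By Jensen's inequality, $KL(P^j||Q)\ge-\log Q(\supp P^j)\ge\log(q/t)$.
\end{proof}

\begin{remark}
The same argument with $t=1$ shows that a summary which beats binning must be a counterexample to the topological Tverberg conjecture.
\end{remark}

\section{Upper-bound of the entropic divergence}\label{sec:upper}

Throughout this section $d<n$ is fixed and $w=w(n/d)$. Let $X\subset\Delta$ be the set of distributions with at most $d$ non-empty cells. It is a finite union of simplices of dimension $d-1$. For $S\subset\Delta$, the Shtarkov sum \cite{shtarkov} is
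\[
\Sh(S)=\sum_{i=1}^n\ \sup_{x\in S}x_i .
\]
Normalizing the vector of suprema gives a distribution $Q$ with $x\le\Sh(S)\,Q$ for all $x\in S$. Thus, the goal is a summary whose fibers have Shtarkov sum at most $W$. A segment has $\Sh\le2$, and a set within $\varepsilon$ of $S$ has $\Sh\le\Sh(S)+n\varepsilon$.

After a tool for general position, a special case is solved in which only the supports of the points of $X$ matter. The solution is then deformed so that it controls the probabilities. Lastly, it is extended from $X$ to $\Delta$.

\subsection{General position}

A set is said to \emph{have $p$ degrees of freedom} if it is covered by countably many Lipschitz images of subsets of $\R^p$.

\begin{lemma}\label{lem:generic}
Let $\mathcal C$ be a set of $v$-tuples of distinct points of $X$, with $p$ degrees of freedom. Partition the $v$ indices into $v-J$ classes, and suppose $p<mJ$. Then, for any degree bound $D\ge v$ and almost every polynomial map $f:\R^n\to\R^m$ of degree at most $D$, there is no tuple in $\mathcal C$ on each class of which $f$ is constant.
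\end{lemma}

\begin{proof}
By interpolation, each tuple imposes $mJ$ independent linear equations on the coefficients of $f$. Locally, Cramer's rule expresses $mJ$ coefficients as Lipschitz functions of the other coefficients and of the $p$ degrees of freedom. The exceptional maps are therefore covered by countably many Lipschitz images of sets of smaller dimension.
\end{proof}

Polynomials are dense, so finitely many such conditions can be met by an arbitrarily small perturbation of any continuous map $X\to\R^m$.

\subsection{A special case: controlling the supports}

\begin{definition}[Good set]
A set $S\subset X$ is \emph{good} if there is $Q\in\Delta$ with $Q(\supp x)\ge1/w$ for all $x\in S$. Otherwise it is \emph{bad}.
\end{definition}

Subsets of good sets are good. Sets of diameter less than $1/n$ are good, because their points share a non-empty cell. Supports can only grow under small perturbations, so the same $Q$ serves an open neighbourhood of a good set. In particular, the union of the bad fibers of a continuous map on $X$ is closed. By the minimax theorem, a finite bad set carries a \emph{witness}, that is, a probability distribution $\mu$ with $\mu\{x:x_i>0\}<1/w$ for every cell $i$.

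The following theorem of Avvakumov, Karasev and Skopenkov is needed \cite[Theorem 6 of the preprint]{aks}. If $q$ is not a prime power, every complex with a free piecewise linear action of the symmetric group $S_q$ has a continuous equivariant map to $(\R^2)^q$ that avoids the diagonal $\{(y,\dots,y)\}$.

\begin{proposition}\label{prop:supports}
Let $m\ge d$ and $L=\lfloor m/(m-d+1)\rfloor$. There is a continuous map $H:X\to\R^{m+2L-2}$ all of whose fibers are good.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:generic}, choose $f:X\to\R^m$ such that any $q\le L+1$ distinct points $x^1,\dots,x^q$ of a fiber satisfy
\begin{equation}\label{eq:count}
\sum_{j=1}^q\big(\#\supp x^j-1\big)\ge m(q-1).
\end{equation}
This forces $q(d-1)\ge m(q-1)$, so fibers have at most $L$ points. Call a tuple \emph{$\rho$-separated} if its entries are pairwise at distance at least $\rho>0$. Let $\mathcal T_q(\rho)$ be the compact set of $\rho$-separated $q$-tuples that lie in a fiber of $f$ and form a bad set.

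\emph{Claim. For $2\le q\le L$, there is a continuous $S_q$-equivariant map $\psi:X^q\to(\R^2)^q$ that avoids the diagonal on $\mathcal T_q(\rho)$.}

It suffices to define $\psi$ on $\mathcal T_q(\rho)$, since it can then be extended by Tietze's theorem and averaged over $S_q$. Suppose that $q$ is not a prime power. For a fine triangulation of $X$, the set $\mathcal T_q(\rho)$ lies in the union of the products of $q$ pairwise disjoint simplices. The action on this complex is free, so the cited theorem applies.

Suppose that $q$ is a prime power. Given a tuple in $\mathcal T_q(\rho)$, take a cell $i$ that lies in the largest number $t$ of its supports. By \eqref{eq:count}, $tn>d(q-1)$. Thus $(q,t)$ is admissible for $n/d$, and $t/q\ge1/w$. Let $u\in\{0,1\}^q$ mark the entries that are positive at $i$. They remain positive in nearby tuples, so every witness $\mu$ of every nearby tuple of $\mathcal T_q(\rho)$ satisfies
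\[
\sum_j\mu_ju_j<\frac1w\le\frac1q\sum_ju_j .
\]
These conditions are convex in $u$. A partition of unity, followed by averaging over $S_q$, gives a continuous equivariant map $u:\mathcal T_q(\rho)\to\R^q$ that satisfies them at each tuple. Witnesses exist, so no value of $u$ is a constant vector. The claim follows.

Scales $\rho_2>\dots>\rho_{L+1}$ are now fixed, starting from $\rho_2=1/n$. Given $\rho_q$, let $\psi^q$ be the map of the claim for $\mathcal T_q(\rho_q)$. Choose $\gamma_q>0$ such that, at each tuple of this set, two components of $\psi^q$ are more than $2\gamma_q$ apart. Then choose $\rho_{q+1}<\rho_q/2$ so small that:
\begin{enumerate}
\item[(a)] the components of $\psi^q$ change by less than $\gamma_q$ when the entries of a tuple move by at most $\rho_{q+1}$;
\item[(b)] if a $\rho_q$-separated $q$-tuple lies in a fiber of $f$, and some bad set is within $\rho_{q+1}$ of its entries, then two components of $\psi^q$ at this tuple are more than $2\gamma_q$ apart.
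\end{enumerate}
Condition (b) can be met by compactness, since a limit of such tuples as $\rho_{q+1}\to0$ is bad.

Coordinates are appended to $f$ so as to obtain, for $q=L+1,L,\dots,2$, the property
\[
(I_q)\qquad\text{no bad fiber contains a $\rho_q$-separated $q$-tuple.}
\]
The map $f$ has $(I_{L+1})$. Assume that the current map has $(I_{q+1})$. Let $K$ be the compact set of $\rho_q$-separated $q$-tuples contained in its bad fibers. If $\mathbf x\in K$, its whole fiber is within $\rho_{q+1}$ of its entries, by $(I_{q+1})$. So two tuples of $K$ with the same first entry agree to within $\rho_{q+1}$, after a permutation that fixes the first index. By (a) and equivariance, their values of $\psi^q_1$ differ by less than $\gamma_q$.

Since $K$ is compact, each point of $X$ therefore has a neighbourhood on which a constant $a$ satisfies $|a-\psi^q_1(\mathbf x)|<\gamma_q$ for all $\mathbf x\in K$ with first entry in that neighbourhood. A partition of unity gives a continuous $a:X\to\R^2$ with $|a(x^1)-\psi_1^q(\mathbf x)|<\gamma_q$ on $K$. By equivariance, the same holds for every index. By (b), $a$ is not constant on any tuple of $K$. Appending $a$ gives $(I_q)$, because each new bad fiber lies in an old one.

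After $L-1$ steps, $(I_2)$ says that bad fibers have diameter less than $1/n$. Hence there are none.
\end{proof}

\subsection{From supports to probabilities}

A good fiber can still have a large Shtarkov sum, because its points may be far from proportional to $Q$ on their supports. The idea is to move each point inside its own face until it is nearly proportional to $Q$, carrying its summary along. The difficulty is that the paths of different points collide. Collisions between nearby points will be avoided by the choice of the motion, in the spirit of immersion theory \cite{gromovpdr}. Collisions between distant points will be made harmless by two extra parameters. The next two lemmas prepare this.

A symmetric relation $T$ on $X$ is called \emph{thin} if it is covered by countably many sets $\{(x,\gamma(x,s)):(x,s)\in O\}$, with $O\subset X\times\R^2$ and $\gamma$ Lipschitz. A \emph{multiple point} of a map is a point that is not alone in its fiber.

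\begin{lemma}\label{lem:forest}
Let $m\ge d+4$ and let $T$ be thin. Every continuous map $X\to\R^m$ can be uniformly approximated by maps $f$ such that:
\begin{enumerate}
\item[(i)] no $2d$ distinct multiple points of $f$ are pairwise related by $T$;
\item[(ii)] there is no sequence $x^1,y^1,\dots,x^d,y^d$, with consecutive terms distinct, such that $f(x^j)=f(y^j)$ for all $j$ and $y^j\,T\,x^{j+1}$ for all $j<d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a non-empty set $V$ of at most $4d$ points, each sharing its value of $f$ with another point of $V$. Let $J=\#V-\#f(V)$, so that $\#V\le2J$. Let $C$ be the number of components of the graph of $T$ on $V$. Following a spanning forest, such sets have at most $(d-1)C+2\#V$ degrees of freedom. By Lemma \ref{lem:generic}, it may be assumed that always $mJ\le(d-1)C+4J$, and hence $dJ\le(d-1)C$. Therefore
\begin{equation}\label{eq:forest}
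C\le J+1\quad\Longrightarrow\quad C=J+1\ \text{ and }\ \#V\le2J\le2d-2 .
\end{equation}

For (i), take the $2d$ points, and add one point from the same fiber for each of them that has no such partner in the set. At most $\#f(V)\le J$ points are added. So $C\le J+1$, which contradicts \eqref{eq:forest}.

For (ii), let $V$ be the set of terms. Form the bipartite multigraph whose vertices are the values in $f(V)$ and the components of $T$ on $V$. Each point of $V$ is an edge that joins its value to its component. This graph is connected, so $C\le J+1$. By \eqref{eq:forest}, it is a tree with at most $2d-2$ edges. But the sequence is a walk of $2d$ edges without backtracking, and in a tree such a walk repeats no edge.
\end{proof}

Given $\delta>0$, let $Z(f)$ be the union of the fibers of $f$ of diameter at least $\delta$. This set is compact. If it lies in an open set, it still does after a small perturbation of $f$. The following lemma uses a Lyapunov function, as in Conley's theory \cite{conley}.

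\begin{lemma}\label{lem:separate}
Let $f$ be a continuous map on $X$ and let $E$ be a closed symmetric relation on $X$. Write $x\succ z$ if there is $y$ with $f(x)=f(y)$, $|x-y|\ge\delta/2$ and $y\,E\,z$. If there is no chain $x^0\succ\dots\succ x^d$, then there is a continuous $\ell:X\to\R$ such that no two points of $Z((f,\ell))$ are related by $E$.
\end{lemma}

\begin{proof}
The relation $\succ$ is closed. By compactness, an open neighbourhood of it in $X^2$ also has no such chain. Let $\chi:X^2\to[0,1]$ be continuous, equal to $1$ on $\succ$ and to $0$ outside that neighbourhood. Put
\[
\ell(x^0)=\max_{x^1,\dots,x^d}\ \sum_{j=1}^d\ \prod_{i=1}^j\chi(x^{i-1},x^i).
\]
This function is continuous, and the last product is always zero. Hence $x\succ z$ implies $\ell(x)\ge\ell(z)+1$.

Suppose that $y,z\in Z((f,\ell))$ and $y\,E\,z$. The fiber of $(f,\ell)$ through $y$ contains a point $x$ with $|x-y|\ge\delta/2$. Then $\ell(y)=\ell(x)>\ell(z)$. By symmetry $\ell(z)>\ell(y)$, which is a contradiction.
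\end{proof}

\begin{proposition}\label{prop:transport}
Let $H:X\to\R^m$ be continuous, with $m\ge d+4$. Let $g:X\to X$ have the form $g(x)_i=a_i(x)x_i$, where the functions $a_i$ are continuous and positive. Suppose that $\Sh(g(S))\le W_0$ for every fiber $S$ of $H$, where $W_0\ge2$. Then, for every $W>W_0$, there is a continuous $F:X\to\R^{m+2}$ all of whose fibers have $\Sh\le W$.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$ with $W_0+3n\varepsilon\le W$. Fix $0<\delta\le\varepsilon/3$ such that $|g(x)-g(y)|\le\varepsilon$ whenever $|x-y|\le3\delta$. The map $H$ will be perturbed finitely many times, and its current version is called $f$. By compactness, the perturbations can be kept so small that, for each fiber $S$ of $f$, the set $g(S)$ is within $\varepsilon$ of $g(S_0)$ for some fiber $S_0$ of $H$.

\medskip\noindent\emph{Step 1: paths made of exponential tilts.}
The group $\R^n$ acts on $X$, preserving supports, by
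\[
(v*x)_i=\frac{x_i\exp(v_i)}{\sum_lx_l\exp(v_l)} .
\]
Let $X^\circ$ be $X$ without the point masses. Let $e\in\R^n$ have distinct coordinates. Along an \emph{$e$-orbit} $s\mapsto(se)*x$ in $X^\circ$, the mean of $e$ has positive derivative, equal to the variance of $e$. Let $\Lambda$ be a level set of this mean in $X^\circ$. By the implicit function theorem, $(p,s)\mapsto(se)*p$ is a locally bi-Lipschitz homeomorphism from $\Lambda\times\R$ onto an open subset of $X$. The pair $(p,s)$ gives \emph{orbit coordinates}.

The segment from $x$ to $g(x)$ consists of the points $v_\tau(x)*x$ with $0\le\tau\le1$, where $v_\tau(x)_i=\log(1-\tau+\tau a_i(x))$. Take a basis of $\R^n$ whose vectors each have distinct coordinates. Subdivide $[0,1]$ finely, and write each increment of $v_\tau$ as a non-negative combination of the basis vectors and their opposites, using the positive and negative parts of its coordinates. This yields vectors $e_1,\dots,e_N$ and continuous functions $\lambda_1,\dots,\lambda_N\ge0$. Put
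\[
\phi_0(x)=x,\qquad\phi_j(x)=(\lambda_j(x)e_j)*\phi_{j-1}(x),
\]
\[
\Gamma(x)=\bigcup_{j=1}^N\big\{(se_j)*\phi_{j-1}(x):0\le s\le\lambda_j(x)\big\}.
\]
For a fine enough subdivision,
\begin{equation}\label{eq:path}
|\phi_N(x)-g(x)|\le\varepsilon,\qquad\Gamma(x)\text{ is within $\varepsilon$ of the segment }[x,g(x)],
\end{equation}
and this remains true when the $\lambda_j$ are changed by a small enough amount.

\medskip\noindent\emph{Step 2: nearby points.}
Call a map \emph{regular} on an open set if it sends a neighbourhood of each point bi-Lipschitz onto an open subset of $X$. Call a function \emph{$j$-flat} at $z$ if, in some neighbourhood of $z$, it takes equal values at points whose images under $\phi_{j-1}$ lie on the same $e_j$-orbit. After small changes of $f$ and of the $\lambda_j$, there is an open set $U$ with $Z(f)\subset U\subset X^\circ$ on which \eqref{eq:path} holds, each $\phi_j$ is regular, and each $\lambda_j$ is positive, Lipschitz and $j$-flat.

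This is shown by induction on $j$. By Lemma \ref{lem:generic}, it may be assumed that no point mass is a multiple point, so the induction starts with $U=X^\circ$. All later perturbations keep $Z(f)$ inside $U$. Suppose that the indices below $j$ are settled. Relate two points of $U$ if their images under $\phi_{j-1}$ lie on the same $e_j$-orbit. This relation is thin, because $\phi_{j-1}$ is regular. By Lemma \ref{lem:forest}(i), perturb $f$ so that each of its classes meets $Z(f)$ in a finite set.

The Lipschitz functions on $X$ that are $j$-flat at every point of $Z(f)$ form an algebra containing the constants. This algebra separates the points of $Z(f)$. In fact, given $z\in Z(f)$, pull back orbit coordinates by $\phi_{j-1}$ to a small neighbourhood of $z$, with $z=(p_0,0)$. For small $\beta>0$, the arc $\{p_0\}\times[-2\beta,2\beta]$ meets $Z(f)$ only at $z$. So $Z(f)$ contains no point with $p$ close to $p_0$ and $\beta\le|s|\le2\beta$. Multiply a narrow bump function of $p$ by a cutoff in $s$ that equals $1$ on $[-\beta,\beta]$ and $0$ outside $(-2\beta,2\beta)$. The product belongs to the algebra, is non-zero at $z$, and has arbitrarily small support.

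By the Stone--Weierstrass theorem, $\lambda_j$ can be replaced by a member of the algebra that is positive and close to it on $Z(f)$. Shrink $U$ so that positivity, closeness and flatness hold on $U$. Locally, $\phi_j$ is now $\phi_{j-1}$ followed by a map $(p,s)\mapsto(p,s+b(p))$ with $b$ Lipschitz. Hence $\phi_j$ is regular.

\medskip\noindent\emph{Step 3: distant points.}
Let $T$ be the symmetric relation that joins $z\in U$ to the points of $\Gamma(z)$, and to the points $z'\in U$ with $\Gamma(z)\cap\Gamma(z')\ne\emptyset$. It is thin, since the $\phi_j$ are regular. Perturb $f$ for the last time, so that Lemma \ref{lem:forest}(ii) holds for $T$.

By compactness, there is $0<\delta'\le\delta/N$ with the following property. If $z,z'\in Z(f)$ are distinct and $|z-z'|<\delta'$, then for every $j$
\begin{equation}\label{eq:local}
\begin{gathered}
\phi_{j-1}(z)\ne\phi_{j-1}(z'),\\
\text{and }\lambda_j(z)=\lambda_j(z')\text{ if these two images lie on one $e_j$-orbit.}
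\end{gathered}
\end{equation}

Let $E_1$ relate $z,z'\in Z(f)$ when $|z-z'|\ge\delta'$ and $\Gamma(z)\cap\Gamma(z')\ne\emptyset$. A chain as in Lemma \ref{lem:separate} would give a sequence excluded by Lemma \ref{lem:forest}(ii). Hence there is a map $f_1=(f,\ell_1)$ such that
\begin{equation}\label{eq:cross}
z,z'\in Z(f_1),\quad\Gamma(z)\cap\Gamma(z')\ne\emptyset\quad\Longrightarrow\quad|z-z'|<\delta'.
\end{equation}

A second parameter prevents distant paths from pulling a small fiber apart. Let $E_2$ relate $z,z'\in Z(f_1)$ when $|z-z'|\ge2\delta$ and there are $y\in\Gamma(z)$, $y'\in\Gamma(z')$ with $f_1(y)=f_1(y')$ and $|y-y'|\le\delta$. In this situation $y\ne y'$, by \eqref{eq:cross}. Also $y\ne z$. Otherwise $y'$ would lie in $Z(f_1)$ and in $\Gamma(y')\cap\Gamma(z')$, and \eqref{eq:cross} would give $|z-z'|<\delta+\delta'\le2\delta$. Likewise $y'\ne z'$. So a chain of Lemma \ref{lem:separate} for $f_1$ and $E_2$, with the pairs $y,y'$ inserted, is again excluded by Lemma \ref{lem:forest}(ii). Hence there is $f_2=(f_1,\ell_2)$ such that $Z:=Z(f_2)\subset Z(f_1)$ contains no pair related by $E_2$.

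Let $\Gamma^\eta(z)$ be the closed $\eta$-neighbourhood of $\Gamma(z)$. By compactness, there is $0<\eta\le\varepsilon$ such that, for all $z,z'\in Z$:
\begin{enumerate}
\item[(A)] if $\Gamma^\eta(z)$ meets $\Gamma^\eta(z')$, then $|z-z'|<\delta'$;
\item[(B)] if $\Gamma^\eta(z)$ and $\Gamma^\eta(z')$ meet the same fiber of $f_2$, of diameter less than $\delta$, then $|z-z'|<2\delta$.
\end{enumerate}

\medskip\noindent\emph{Step 4: undoing one tilt.}
For each $j$ there is a continuous $h_j:X\to X$ such that:
\begin{enumerate}
\item[(C)] if $z\in Z$ and $h_j(x)=\phi_{j-1}(z)$, then $x=\phi_j(z)$;
\item[(D)] if $h_j(x)\ne x$, then $x$ and $h_j(x)$ both lie in $\Gamma^\eta(z)$ for some $z\in Z$.
\end{enumerate}
To build it, write $\pi(s,z)=(se_j)*\phi_{j-1}(z)$ for $s\ge0$ and $z\in Z$. Call the pair $(s,z)$ \emph{early} if $s\le\lambda_j(z)$, and \emph{late} if $s\ge\lambda_j(z)$.

If $(s,z)$ is early, $(s',z')$ is late and $\pi(s,z)=\pi(s',z')$, then either $s<s'$ or the two pairs coincide. In fact, suppose $s'\le s$. Then $\phi_{j-1}(z')=\pi(s-s',z)\in\Gamma(z)$. By \eqref{eq:cross} and \eqref{eq:local}, $\lambda_j(z)=\lambda_j(z')$. This forces $s=s'$, and then $z=z'$ by \eqref{eq:local}.

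For a small $\theta>0$, define
\begin{align*}
u^-(x)&=\max\{s:(s,z)\text{ early},\ \pi(s,z)=x\},\\
u^+(x)&=\min\{s:(s,z)\text{ late},\ \pi(s,z)=x\},\\
c(x)&=\sup\{s+\theta:(s,z)\text{ early},\ |\pi(s,z)-x|<\theta\},
\end{align*}
with the values $0$, $+\infty$ and $0$, respectively, when the set is empty. The function $u^-$ is upper semicontinuous. The function $\bar u=\min(u^+,c)$ is finite and lower semicontinuous, and $u^-\le\bar u$. For such a pair of functions on a metric space, Michael's insertion theorem \cite{michael} gives a continuous $u$ with $u^-\le u\le\bar u$, both inequalities being strict wherever $u^-<\bar u$. Put
\[
h_j(x)=(-u(x)e_j)*x .
\]

Suppose $h_j(x)=\phi_{j-1}(z)$, that is, $x=\pi(s,z)$ with $s=u(x)$. If $(s,z)$ is early, then $u(x)=u^-(x)$, so $u^-(x)=\bar u(x)$. Since $c(x)\ge s+\theta$, it follows that $u^+(x)=s$. If $(s,z)$ is late, then $u(x)=\bar u(x)$, so $u^-(x)=s>0$. In both cases, $x$ is the image of an early pair and of a late pair with the same $s$, and one of them is $(s,z)$. The two pairs coincide, so $s=\lambda_j(z)$. This proves (C).

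If $u(x)>0$, there is an early pair with $|\pi(s,z)-x|<\theta$ and $u(x)\le s+2\theta$. The action is uniformly continuous on bounded sets, so (D) holds when $\theta$ is small enough.

\medskip\noindent\emph{Step 5: the fibers.}
Let $h=h_1\circ\dots\circ h_N$ and $F=f_2\circ h$. A fiber of $F$ has the form $h^{-1}(S)$, where $S$ is a fiber of $f_2$.

If $S$ has diameter at least $\delta$, then $S\subset Z$. Applying (C) for $j=1,\dots,N$ gives $h^{-1}(S)\subset\phi_N(S)$. By \eqref{eq:path}, this set is within $2\varepsilon$ of $g(S_0)$ for a fiber $S_0$ of $H$. So its Shtarkov sum is at most $W$.

Let $S$ have diameter less than $\delta$, and let $x\in h^{-1}(S)$ satisfy $h(x)\ne x$. On its way to $h(x)$, the point makes at most $N$ moves. By (D), each move takes place inside some $\Gamma^\eta(z)$. By (A), the points $z$ of consecutive moves are less than $\delta'$ apart. Hence there are $z,\tilde z\in Z$ with
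\[
h(x)\in\Gamma^\eta(z),\qquad x\in\Gamma^\eta(\tilde z),\qquad|z-\tilde z|\le N\delta'\le\delta .
\]
Let $z_0$ be the point $z$ obtained from one such $x$. By (B), every such $x$ has $|\tilde z-z_0|\le3\delta$. The points of $h^{-1}(S)$ fixed by $h$ lie in $S$, which is within $\delta$ of $\Gamma^\eta(z_0)$. By \eqref{eq:path} and the choice of $\delta$, the whole of $h^{-1}(S)$ is within $3\varepsilon$ of the segment $[z_0,g(z_0)]$. If instead $h$ fixes all of $h^{-1}(S)$, this set is within $\delta$ of a point. In both cases its Shtarkov sum is at most $2+3n\varepsilon\le W$.
\end{proof}

\subsection{The general case}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix $W_0$ with $w<W_0<W$, and recall that $w\ge\max(2,n/d)$. Take $H$ from Proposition \ref{prop:supports} with $m=d+\lceil\sqrt d\rceil+3$, so that $m\ge d+4$ and $L\le1+\sqrt d$.

The distribution that serves a good fiber also serves the nearby fibers. A partition of unity on $H(X)$, followed by a slight mixing with the uniform distribution, gives a continuous map $Q:X\to\Delta$ that is constant on the fibers of $H$, has positive entries, and satisfies $Q(x)(\supp x)>1/W_0$. As $\sigma$ decreases to $0$, the continuous functions
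\[
A_\sigma(x)=\sum_iQ(x)_i\,\frac{x_i}{x_i+\sigma}
\]
increase to $Q(x)(\supp x)$. By compactness, $A_\sigma>1/W_0$ on all of $X$ for some $\sigma>0$. Define
\[
g(x)_i=\frac{Q(x)_i}{(x_i+\sigma)A_\sigma(x)}\,x_i .
\]
Then $g(x)\le W_0\,Q(x)$, so $\Sh(g(S))\le W_0$ for every fiber $S$ of $H$. Proposition \ref{prop:transport} gives $F:X\to\R^{m+2L}$ whose fibers have $\Sh\le W$.

The extension to $\Delta$ is a quantitative form of the reduction to a skeleton used in \cite{gromov,bfz}. For $P\in\Delta$, let $\tau$ be its $(d+1)$-th largest probability. Put $y_i=\max(P_i-\tau,0)$ and $\nu=\sum_iy_i$. The vector $y$ has at most $d$ non-zero entries. The summary
\[
f(P)=\big(\nu,\ \nu F(y/\nu)\big),
\]
with value $0$ when $\nu=0$, is continuous. The remainder $P-y$ has total mass $1-\nu$, and at least $d+1$ of its entries equal its maximum $\tau$. Hence $P_i\le y_i+(1-\nu)/(d+1)$. On a fiber of $f$ the number $\nu$ is constant and, if $\nu>0$, the point $y/\nu$ stays in one fiber of $F$. The Shtarkov sum of the fiber is therefore at most
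\[
\nu W+(1-\nu)\frac n{d+1}\le W .
\]
Normalizing the suprema over each fiber gives a reconstruction with $P\le W\,B(f(P))$. Consequently $KL(P||B(f(P)))\le\log W$. The number of parameters is $m+2L+1\le d+3\sqrt d+7$.
\end{proof}

\section{An optimal normalization of the entropic divergence}

For the summary of Theorem \ref{thm:main}(ii), the ratio $KL(P||B(f(P)))/\log W$ lies in $[0,1]$ for every $P$. In the regime of Corollary \ref{cor:exact}(i), $W$ can be taken arbitrarily close to $w(\alpha)$, and no summary with $k$ parameters admits a denominator smaller than $\log w(\alpha)$.

\begin{remark}
The background can be required to be a quantum distribution in the sense of \cite{bonnici}, with any quantum $1/M$ such that $M>n$. Given $Q$, assign $1+\lfloor(M-n)Q_i\rfloor$ quanta to cell $i$, and place the remaining ones anywhere. The result is at least $(1-n/M)Q$, so the bound increases by at most $\log\frac M{M-n}$. This cost vanishes as $M$ grows.
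\end{remark}

\subsection{Compared measures}

The experiments of \cite{bonnici} show that the usual measures rank distributions differently. Nevertheless, they share the same staircase and the same nearly optimal summaries.

\begin{proposition}
Let $D$ be a divergence that does not increase when the same stochastic matrix is applied to both arguments. Suppose that $b(u)=D\big((1,0)\,||\,(u,1-u)\big)$ is continuous for $0<u<1$. Then the two bounds of Theorem \ref{thm:main} hold for $D$, with $b(1/w)$ in place of $\log w$.
\end{proposition}

\begin{proof}
Suppose $Q(\supp P)\le u$, as in \eqref{eq:lower}. Send the support of $P$ to a first symbol, together with a suitable fraction of the other cells, and send the rest to a second symbol. The pair $(P,Q)$ becomes $((1,0),(u,1-u))$, so $D(P||Q)\ge b(u)$.

Suppose $uP\le Q$, as in Theorem \ref{thm:main}(ii). The stochastic matrix with rows $P$ and $(Q-uP)/(1-u)$ sends the binary pair to $(P,Q)$, so $D(P||Q)\le b(u)$. Continuity of $b$ completes the proof.
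\end{proof}

Table \ref{tab:measures} lists the resulting values. The generalized Jaccard distance is covered because it is an increasing function of the total variation.

\begin{table}[h]
\centering
\begin{tabular}{l|c}
\hline
Measure & Best upper-bound\\
\hline
KL, and R\'enyi of any positive order & $\log(1/u)$\\
Jensen--Shannon & $H_2\big((1+u)/2\big)-H_2(u)/2$\\
Squared Hellinger & $1-\sqrt u$\\
Total variation & $1-u$\\
Generalized Jaccard distance & $(2-2u)/(2-u)$\\
\hline
\end{tabular}
\caption{Best upper-bounds in the regime of Corollary \ref{cor:exact}(i). Here $u=1/w(\alpha)$ and $H_2$ is the binary entropy.}
\label{tab:measures}
\end{table}

\section{Conclusion}

This study determines how small the entropic divergence can be kept when a distribution on $n$ cells is described by $k$ continuous parameters. Each prime power $q$ gives an obstruction: there are $q$ distributions with the same summary whose supports cover each cell at most $t$ times. Up to $O(\sqrt n)$ parameters, these are the only obstructions, for the entropic divergence and for all the compared measures.

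The exact value of $\U(n,k)$ remains undetermined in windows of $O(\sqrt k)$ parameters at the jumps of the staircase. The construction is also purely existential. It does not show that the infimum is attained, and it gives no bound on the Lipschitz constant of the summary or on the cost of computing it.

\begin{thebibliography}{99}
\bibitem{aks} S. Avvakumov, R. Karasev, A. Skopenkov. Stronger counterexamples to the topological Tverberg conjecture. \emph{Combinatorica} 43, 2023. arXiv:1908.08731.
\bibitem{ay} N. Ay. An information-geometric approach to a theory of pragmatic structuring. \emph{Ann. Probab.} 30, 2002.
\bibitem{bss} I. B\'ar\'any, S. Shlosman, A. Sz\H{u}cs. On a topological generalization of a theorem of Tverberg. \emph{J. London Math. Soc.} 23, 1981.
\bibitem{bfz} P. Blagojevi\'c, F. Frick, G. Ziegler. Barycenters of polytope skeleta and counterexamples to the topological Tverberg conjecture, via constraints. \emph{J. Eur. Math. Soc.} 21, 2019.
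\bibitem{bonnici} V. Bonnici. Kullback-Leibler divergence between quantum distributions, and its upper-bound. arXiv:2008.05932, 2020.
\bibitem{conley} C. Conley. \emph{Isolated Invariant Sets and the Morse Index}. AMS, 1978.
\bibitem{dhm} R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem{fs} F. Frick, P. Sober\'on. The topological Tverberg problem beyond prime powers. arXiv:2005.05251, 2020.
\bibitem{gromovpdr} M. Gromov. \emph{Partial Differential Relations}. Springer, 1986.
\bibitem{gromov} M. Gromov. Singularities, expanders and topology of maps. Part 2. \emph{Geom. Funct. Anal.} 20, 2010.
\bibitem{kl} S. Kullback, R. Leibler. On information and sufficiency. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{lin} J. Lin. Divergence measures based on the Shannon entropy. \emph{IEEE Trans. Inf. Theory} 37, 1991.
\bibitem{mw} I. Mabillard, U. Wagner. Eliminating higher-multiplicity intersections, I. A Whitney trick for Tverberg-type problems. arXiv:1508.02349, 2015.
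\bibitem{michael} E. Michael. Continuous selections I. \emph{Ann. of Math.} 63, 1956.
\bibitem{ozaydin} M. \"Ozaydin. Equivariant maps for the symmetric group. Preprint, University of Wisconsin--Madison, 1987.
\bibitem{rauh} J. Rauh. Optimally approximating exponential families. \emph{Kybernetika} 49, 2013. arXiv:1111.0483.
\bibitem{shtarkov} Y. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23, 1987.
\bibitem{vinogradov} I. Vinogradov. \emph{The Method of Trigonometrical Sums in the Theory of Numbers}. Interscience, 1954.
\bibitem{volovikov} A. Volovikov. On a topological generalization of the Tverberg theorem. \emph{Math. Notes} 59, 1996.
\end{thebibliography}

\end{document}
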